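# Efficiency of energy change point detection: when is the scan a likelihood?

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *Let $(\Omega,d)$ be a separable metric space on which $d^\alpha$ is a negative definite kernel. The observations $Z_1,\dots,Z_T$ are independent, with $Z_i\sim F_j$ for $\tau_j<i\le\tau_{j+1}$. Here $0=\tau_0<\dots<\tau_{k+1}=T$ and $\tau_j/T\to\gamma_j$, where $0<\gamma_1<\dots<\gamma_k<1$. The number $k\ge1$ and the laws $F_0,\dots,F_k$ do not depend on $T$. The laws are mutually absolutely continuous, $\int d^\alpha(o,z)F_j(dz)<\infty$ for some $o\in\Omega$, and adjacent laws have positive energy distance. The trimming sequence $\delta_T\ge0$ tends to zero.*

Write $\mu_{FG}=\iint d^\alpha\,dF\,dG$. The energy distance and the energy score (Gneiting and Raftery, 2007) are
$$\mathcal E(F,G)=2\mu_{FG}-\mu_{FF}-\mu_{GG},\qquad S_F(z)=\int d^\alpha(z,x)F(dx)-\tfrac12\mu_{FF}.$$
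On a window $(a,b]$, the scan of Matteson and James (2014) is
$$\hat Q(t)=\frac{(t-a)(b-t)}{b-a}\,\hat{\mathcal E}\big(\mathbf Z_{a+1}^t,\mathbf Z_{t+1}^b\big),$$
where $\hat{\mathcal E}$ estimates each of the three means in $\mathcal E$ by its U-statistic. The candidates are the integers $t$ with $\min(t-a,b-t)\ge\max(2,T\delta_T)$. The estimator $\hat\tau$ is the smallest candidate maximizing $\hat Q$.

The note of Anonymous (n.d.) studies the consistency of $\hat\tau$ in metric spaces. It leaves $\alpha$ free, and both of its examples take $\alpha=2$. On the line, that choice is essentially least squares, which is maximum likelihood for Gaussian noise. We ask what plays the role of the Gaussian law for other metrics and exponents. *For which data does $\hat\tau$, which sees only distances, find the change as well as an oracle that knows the distributions?*

Under Assumption 1, Theorem 1 answers this for a single change. Theorem 2 treats shifts of a positive noise density on $\mathbb R^p$. For every $p$ and every $\alpha\in(0,2]$, exactly one density, up to location and scale, makes $\hat\tau$ efficient for all shifts. It is the density of maximum entropy given the mean pairwise distance $E|X-X'|^\alpha$. Section 3 treats several changes.

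We begin with the behaviour of the scan near its peak. The window may depend on the data, provided $a/T\to a_0$ and $b/T\to b_0>a_0$ in probability. For $u\in(a_0,b_0)$, let $F_u^-$ and $F_u^+$ be the time averages of the laws $F_j$ over $(a_0,u)$ and $(u,b_0)$. Put
$$\xi(u)=\frac{(u-a_0)(b_0-u)}{b_0-a_0}\,\mathcal E(F_u^-,F_u^+).$$
For a change point $\tau=\tau_j$ and a function $h$, define
$$W_h(n)=\sum_{i=\tau+1}^{\tau+n}h(Z_i)\quad(n\ge0),\qquad W_h(n)=-\sum_{i=\tau+n+1}^{\tau}h(Z_i)\quad(n<0).$$

**Lemma 1.** *Under Assumption 1, suppose that $\gamma_j\in(a_0,b_0)$ is the unique maximizer of $\xi$. Let $g=S_{F^+_{\gamma_j}}-S_{F^-_{\gamma_j}}$. Then $\int g\,dF_{j-1}>0>\int g\,dF_j$, and:*

*(i) for each fixed $n$, $\hat Q(\tau+n)-\hat Q(\tau)-2W_g(n)\to0$ in probability;*

*(ii) for some $c>0$, $\max_t\{\hat Q(t)-\hat Q(\tau)+c|t-\tau|\}=O_P(1)$, the maximum being over all candidates.*

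*Proof.* See the Appendix. □

Random walk limits of this kind go back to Hinkley (1970) for maximum likelihood and to Dümbgen (1991) for nonparametric estimators. Boniece et al. (2023) obtain rates and a limit law for energy scans with $\alpha=2$. Our proof uses the known link with kernel least squares (Celisse et al., 2018). Our concern is when the limit is the best possible.

Let $\ell=\log(dF_{j-1}/dF_j)$. Then $W_\ell(n)$ is the log-likelihood ratio for moving $\tau_j$ to $\tau_j+n$ when everything else is known. We say that $\hat\tau$ *matches the oracle at $\tau_j$* if, with probability tending to one, $\hat\tau-\tau_j$ maximizes $W_\ell(n)$ over $\tau_{j-1}<\tau_j+n<\tau_{j+1}$.

**Lemma 2.** *In the setting of Lemma 1, if $\ell=\beta g$ a.e. for some $\beta>0$, then $\hat\tau$ matches the oracle at $\tau_j$. Otherwise there are $n\neq0$ and $\epsilon>0$, depending only on $g,F_{j-1},F_j$, such that*
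$$\liminf_{T\to\infty}P\big(\hat\tau=\tau_j+n,\ W_\ell(n)\le-\epsilon\big)>0.$$

*Proof.* See the Appendix. □

## 2 Single Change Point

Let $k=1$, take the window $(0,T]$, and write $F_L,F_R$ for the two laws and $S_L,S_R$ for their scores. We measure an estimator $\tilde\tau$ by its average chance of being exactly right:
$$\Pi_T(\tilde\tau)=\frac1{T-1}\sum_{\tau=1}^{T-1}P_\tau(\tilde\tau=\tau).$$
Let $\Pi_T^*$ be the largest value among all estimators, including those that know $F_L$ and $F_R$. Chan (2023) uses a related oracle benchmark for Gaussian sequences. We call $\hat\tau$ *efficient* if $\Pi_T^*-\Pi_T(\hat\tau)\to0$.

**Theorem 1.** *Under Assumption 1 with $k=1$, the following are equivalent:*

*(a) $\hat\tau$ is efficient;*

*(b) $\hat\tau$ matches the oracle for one, or equivalently every, $\gamma_1\in(0,1)$;*

*(c) for some $\beta>0$,*
$$\log\frac{dF_L}{dF_R}=\beta\,(S_R-S_L)\quad\text{a.e.}\tag{1}$$

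*Suppose these hold and $\hat\beta\to\beta$ in probability. Consider the distribution on the candidates proportional to $\exp\{\hat\beta\hat Q(t)/2\}$. Its total variation distance from the oracle's posterior for $\tau$, under the uniform prior, tends to zero in probability.*

*Proof.* See the Appendix. □

Thus optimality of the peak forces the whole normalized scan to be the posterior. Condition (1) says that $F_L=e^{-\beta S_L}\nu$ and $F_R=e^{-\beta S_R}\nu$ for a single measure $\nu$. In the 2-Wasserstein example of Anonymous (n.d.), the log-likelihood ratio must therefore be a multiple of the signed distance from the quantile function to the hyperplane bisecting the two mean quantile functions.

Some changes cannot be handled efficiently by any choice of metric.

**Corollary 1.** *Under Assumption 1 with $k=1$, efficiency implies*
$$KL(F_L\|F_R)=KL(F_R\|F_L)=\tfrac\beta2\,\mathcal E(F_L,F_R).$$
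*Conversely, suppose the two divergences are equal and $\ell\in L^2(F_L+F_R)$. Then the scan built from the kernel $(\ell(x)-\ell(y))^2$ is efficient.*

*Proof.* Integrate (1) against $F_L$ and $F_R$, using (3) below. For the converse, let $\kappa$ be the common divergence. The proof of Theorem 1 applies with the feature map $\phi=\ell$, and $S_R-S_L=(\ell+\kappa)^2-(\ell-\kappa)^2=4\kappa\ell$. □

For a change from $N(0,1)$ to $N(0,v)$, the divergences differ by $\log v-\sinh(\log v)\ne0$. No kernel satisfying Assumption 1 is efficient for that change.

We now take $\Omega=\mathbb R^p$ with the Euclidean metric. For a density $f$, put $U_f(x)=\int|x-y|^\alpha f(y)\,dy$.

**Proposition 1.** *Let $p\ge1$ and $0<\alpha\le2$. Up to translation, exactly one probability density on $\mathbb R^p$ has a finite $\alpha$th moment and satisfies*
$$\log f+U_f=\text{constant}\quad\text{a.e.}\tag{2}$$
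*Its centred continuous version $f_{p,\alpha}$ is radial and nonincreasing, with $-\log f_{p,\alpha}(x)\sim|x|^\alpha$ at infinity and $\mu_{ff}=2p/\alpha$. Its translates are the only maximizers of differential entropy among densities $h$ with $\mu_{hh}\le2p/\alpha$.*

*Proof.* See the Appendix. □

For $\alpha\ge1$ the kernel is convex, and uniqueness belongs to the theory of McCann (1997). For $\alpha<2$, equation (2) is the integral form of the fractional Gelfand equation $(-\Delta)^su=e^u$ with $s=(p+\alpha)/2$. Lanz and Lenzmann (2025) prove uniqueness for $p=1$ and $0<\alpha<1$, and they raise the question of higher dimensions. Proposition 1 settles it for $p/2<s<p/2+1$, among solutions in this integral form.

Radial symmetry of such steady states is known in great generality (Carrillo et al., 2019). The uniqueness theorems of Calvez et al. (2019) and Delgadino et al. (2022) concern singular kernels or nonlinear diffusion. We know of no earlier uniqueness proof for (2) when $p\ge2$ and $0<\alpha<1$.

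**Theorem 2.** *Let $0<\alpha\le2$, and let $f$ be an a.e. positive density on $\mathbb R^p$ with a finite $\alpha$th moment. Let $F_L$ and $F_R$ have densities $f$ and $f(\cdot-\theta)$. The following are equivalent:*

*(a) $\hat\tau$ is efficient for every $\theta\ne0$;*

*(b) $\hat\tau$ is efficient for every $\theta$ in some nonempty open subset of $\mathbb R^p\setminus\{0\}$;*

*(c) $f(x)=\sigma^{-p}f_{p,\alpha}((x-x_0)/\sigma)$ a.e., for some $\sigma>0$ and $x_0\in\mathbb R^p$.*

*In this case let $\hat\mu$ be the average of $|Z_i-Z_{i'}|^\alpha$ over $i<i'\le\hat\tau$. The posterior approximation of Theorem 1 holds with the weights $\exp\{p\,\hat Q(t)/(\alpha\hat\mu)\}$.*

*Proof.* See the Appendix. □

The density $f_{p,2}$ is the isotropic Gaussian. The density $f_{1,1}$ is the standard logistic, for which $U_f'(x)=\tanh(x/2)=-(\log f)'(x)$. Its maximum entropy property (Hosking, 2007) and the closed form of its score (Jordan et al., 2019) are known. Theorem 2 shows that the usual choice $\alpha=1$ on the line is efficient for all shifts under logistic noise, and under no other positive density.

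The tail formula shows that no density is efficient for all shifts at two different exponents. For Student noise there is no such exponent. The same is true for Laplace noise on the line, whose tail permits only $\alpha=1$.

## 3 Multiple Change Point

With two changes, the note of Anonymous (n.d.) shows that the full-sample scan converges to whichever change point maximizes $\xi$, when that maximizer is unique. The next result shows that this estimate is not optimal, even for the noise of Theorem 2.

**Proposition 2.** *Under Assumption 1 with $k=2$ and the window $(0,T]$, suppose that $\xi$ is uniquely maximized at $\gamma_j$ and that $(F_{j-1},F_j)$ satisfies (1). Then $\hat\tau$ does not match the oracle at $\tau_j$.*

*Proof.* See the Appendix. □

One further scan for each change point removes the loss.

**Assumption 2.** *Preliminary estimators $\check\tau_1,\dots,\check\tau_k$ satisfy $\check\tau_j/T\to\gamma_j$ in probability. They may use the same data. Put $\check\tau_0=0$ and $\check\tau_{k+1}=T$, and let $\hat\tau_j$ maximize the scan on $(\check\tau_{j-1},\check\tau_{j+1}]$.*

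**Theorem 3.** *Under Assumptions 1 and 2, $\hat\tau_j$ matches the oracle at $\tau_j$ if and only if $(F_{j-1},F_j)$ satisfies (1). In particular, if the $F_j$ are translates of one rescaling of $f_{p,\alpha}$, then all $k$ estimators match their oracles simultaneously.*

*Proof.* The limiting window contains only the change $\gamma_j$. As in (7) below, $\xi$ increases strictly before $\gamma_j$ and decreases strictly after it. Lemmas 1 and 2 therefore apply with $g=S_{F_j}-S_{F_{j-1}}$. The last claim follows from Theorems 1 and 2. □

## Appendix

By Schoenberg (1938), $d^\alpha(x,y)=\|\phi(x)-\phi(y)\|^2$ for a measurable map $\phi$ into a separable Hilbert space. This includes $|x-y|^\alpha$ for $0<\alpha\le2$. With $m_F=\int\phi\,dF$, expansion of the squares gives $\mathcal E(F,G)=2\|m_F-m_G\|^2$ and $S_F=\|\phi-m_F\|^2$. Hence
$$\int(S_G-S_{G'})\,dF=\|m_F-m_G\|^2-\|m_F-m_{G'}\|^2.\tag{3}$$

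**Proof of Lemma 1.** Put $Y_i=\phi(Z_i)$. Let $\bar Y_t^-$ and $\bar Y_t^+$ be the sample means on $(a,t]$ and $(t,b]$. Let $\hat\sigma^2_\pm(t)$ be the corresponding sums of squared deviations, each divided by its sample size minus one. Expanding $\hat{\mathcal E}$ gives $\hat Q/2=V-D$, where
$$V(t)=\frac{(t-a)(b-t)}{b-a}\|\bar Y_t^--\bar Y_t^+\|^2,\qquad D(t)=\frac{(b-t)\hat\sigma_-^2(t)+(t-a)\hat\sigma_+^2(t)}{b-a}\ge0.$$
By the law of large numbers, $D(\tau+n)$ converges in probability, for each fixed $n$, to a constant that does not depend on $n$. It is thus enough to prove (i) and (ii) for $2V$.

The analysis of variance identity says that, up to a term free of $t$,
$$V(t)=-\min_{x,y}\Big\{\sum_{a<i\le t}\|Y_i-x\|^2+\sum_{t<i\le b}\|Y_i-y\|^2\Big\}.$$
Let $g_t=\|\phi-\bar Y_t^+\|^2-\|\phi-\bar Y_t^-\|^2$. Inserting the minimizers for $\tau$ into the problem for $t$, and conversely, gives
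$$W_{g_\tau}(t-\tau)\le V(t)-V(\tau)\le W_{g_t}(t-\tau).\tag{4}$$
The population version of the left inequality reads
$$\xi(u)-\xi(\gamma_j)\ge2(u-\gamma_j)\int g\,dF_j$$
for $u$ slightly above $\gamma_j$. For $u$ slightly below $\gamma_j$ it holds with $F_{j-1}$ in place of $F_j$. The left side is negative in both cases, which gives the two signs asserted in the lemma.

Next let $N_t=\sum_{i\le t}(Y_i-EY_i)$. Doob's inequality gives $\max_t\|N_t\|=O_P(\sqrt T)$, and finite second moments give $\max_i\|Y_i\|=o_P(\sqrt T)$. Treat $t-s\le M$ and $t-s>M$ separately, and then let $M\to\infty$. This yields
$$R_T:=\max_{s<t}\frac{\|N_t-N_s\|}{\sqrt{t-s}}=o_P(\sqrt T).$$
Let $V^0$ be $V$ with $EY_i$ in place of $Y_i$. Then $|\sqrt V-\sqrt{V^0}|\le2R_T$. Moreover, $V^0(t)/T$ is a uniformly continuous function of $(a,t,b,\tau_1,\dots,\tau_k)/T$, when set to zero for $t\notin(a,b)$. Extending $\xi$ by zero, we obtain $\max_t|2V(t)/T-\xi(t/T)|\to0$ in probability. So for every $\eta>0$ there is $c'>0$ such that, with probability tending to one,
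$$V(t)-V(\tau)\le-c'T\quad\text{whenever }|t-\tau|>\eta T.\tag{5}$$

For small $\eta$ and $|t-\tau|\le\eta T$, the means $\bar Y_t^\pm$ are uniformly within $C\eta+o_P(1)$ of the means of $F_{\gamma_j}^\pm$. Therefore
$$|g_t-g|\le(C'\eta+o_P(1))(1+\|\phi\|).$$
As $\eta$ is arbitrary, this and (4) prove (i).

For (ii), choose $\epsilon>0$ so that $g+\epsilon(1+\|\phi\|)$ has negative $F_j$-mean and $g-\epsilon(1+\|\phi\|)$ has positive $F_{j-1}$-mean. Take $\eta<\epsilon/C'$, smaller than every gap $\gamma_{i+1}-\gamma_i$, where $\gamma_0=0$ and $\gamma_{k+1}=1$. By (4), with probability tending to one, $V(\tau+n)-V(\tau)$ is bounded above on $|n|\le\eta T$ by a two-sided random walk. On each side its steps are i.i.d., with negative mean and a law free of $T$. For small $c>0$, this walk plus $c|n|$ has an a.s. finite supremum. Together with (5), this proves (ii). □

**Proof of Lemma 2.** By Lemma 1(ii), $\hat\tau-\tau=O_P(1)$. For fixed $M$ and large $T$, the law of $W_g$ on $[-M,M]$ is free of $T$. Its maximum there exceeds all its strictly smaller values by an a.s. positive gap. Lemma 1(i) therefore gives
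$$\lim_{M\to\infty}\liminf_{T\to\infty}P\big(\hat\tau-\tau\text{ is a maximizer of }W_g\text{ on }[-M,M]\big)=1.\tag{6}$$
Suppose $\ell=\beta g$. The walk $W_g$ drifts downwards on both sides, so its maximizers between the neighbouring change points are $O_P(1)$. The first claim follows from (6).

Now suppose that $\ell$ is not a positive multiple of $g$. Let $K\subset\mathbb R^2$ be the support of the law of $(g,\ell)$. It is the same under $F_{j-1}$ and $F_j$. We claim that some finite sum of points of $K$, with repetitions allowed, has coordinates of strictly opposite signs.

If not, the convex cone generated by $K$ lies in the union of the closed first and third quadrants. By Lemma 1, $K$ contains a point with positive first coordinate and a point with negative first coordinate. A segment from one quadrant to the other that stays in their union passes through the origin. Hence all points of $K$ lie on one line, and $\ell=\beta g$ with $\beta\ge0$. The value $\beta=0$ is impossible because $F_{j-1}\ne F_j$. This contradiction proves the claim.

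Let $(x_1,y_1),\dots,(x_n,y_n)\in K$ satisfy $\sum x_i>0>\sum y_i$. The case of reversed signs is symmetric, using the left side of $\tau$. Order the points so that $x_1\le\dots\le x_n$. Then $\sum_{i>r}x_i>0$ for $0\le r<n$. These inequalities are strict, so for some $\epsilon>0$ the event
$$\{W_g(n)>W_g(r)\text{ for }0\le r<n,\quad W_\ell(n)\le-\epsilon\}$$
has positive probability.

A random walk with negative mean stays strictly below its starting point with positive probability. Apply this to the two independent walks running right from $n$ and left from $0$. It follows that, with probability bounded below uniformly in $M\ge n$, the point $n$ is the unique maximizer of $W_g$ on $[-M,M]$ and $W_\ell(n)\le-\epsilon$. Now use (6) with $M$ large. □

**Proof of Theorem 1.** Write $\gamma=\gamma_1$. As computed in Matteson and James (2014) and Anonymous (n.d.),
$$\xi(u)=\mathcal E(F_L,F_R)\Big\{(1-\gamma)^2\frac{u}{1-u}\mathbb 1_{u\le\gamma}+\gamma^2\frac{1-u}{u}\mathbb 1_{u>\gamma}\Big\}.\tag{7}$$
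Thus Lemmas 1 and 2 apply with $g=S_R-S_L$, and (b) is equivalent to (c).

Let $L_t$ be the density of the sample with a change at $t$, relative to a common dominating measure. Maximum likelihood attains $\Pi_T^*$, so
$$(T-1)\{\Pi_T^*-\Pi_T(\hat\tau)\}=\int\big(\max_tL_t-L_{\hat\tau}\big).$$
The right side is at most $\sum_\tau P_\tau(L_{\hat\tau}<\max_tL_t)$. Write the average over $\tau$ as an integral over $\gamma\in(0,1)$, with $\tau=\lceil\gamma(T-1)\rceil$. Dominated convergence shows that (b) implies (a).

If (c) fails, take $n$ and $\epsilon$ from Lemma 2. They do not depend on $\gamma$. The events $\{\hat\tau=\tau+n\}$ are disjoint as $\tau$ varies, so the same integral is at least
$$(1-e^{-\epsilon})\sum_\tau P_\tau\big(\hat\tau=\tau+n,\ L_{\tau+n}\le e^{-\epsilon}L_\tau\big).$$
Fatou's lemma gives $\liminf\{\Pi_T^*-\Pi_T(\hat\tau)\}>0$, so (a) fails.

Finally, under (c) we have $L_t/L_\tau=e^{\beta W_g(t-\tau)}$. Give non-candidates scan weight zero. Then
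$$\sum_t\Big|e^{\hat\beta(\hat Q(t)-\hat Q(\tau))/2}-L_t/L_\tau\Big|\to0\quad\text{in probability}.$$
Indeed, Lemma 1(i) handles $|t-\tau|\le M$. Lemma 1(ii) and the drift of $W_g$ bound the remaining terms by $O_P(1)$ times a geometric tail. Both sets of weights sum to at least one, so the convergence survives normalization. □

**Proof of Proposition 1.** On densities with a finite $\alpha$th moment, define
$$\mathcal F(f)=\int f\log f+\tfrac12\mu_{ff}.$$
For every such density, dominated convergence shows that $U_f$ is continuous and that $U_f(x)/|x|^\alpha\to1$ at infinity.

*Step 1: existence.* Since $\mu_{ff}=\int U_ff$, we may translate $f$ so that $\int|x|^\alpha f\le\mu_{ff}$. Let $\nu$ be the density proportional to $\exp(-|x|^{\alpha/2})$. Then
$$\mathcal F(f)=KL(f\|\nu)-\int|x|^{\alpha/2}f+\tfrac12\mu_{ff}-C,\qquad\int|x|^{\alpha/2}f\le\sqrt{\mu_{ff}}.$$
Along a minimizing sequence, the $\alpha$th moments and $KL(f\|\nu)$ are therefore bounded. Pass to a weakly convergent subsequence. The first and third terms are lower semicontinuous, and the second converges by uniform integrability. The limit has finite relative entropy, so it has a density $f$, and $f$ minimizes $\mathcal F$.

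Let $h$ be the density proportional to $e^{-U_f}$. Direct substitution gives
$$\mathcal F(f)-\mathcal F(h)=KL(f\|h)+\tfrac12\mathcal E(f,h).$$
Both terms are nonnegative, so minimality forces $f=h$. Thus every minimizer solves (2).

Every solution of (2) has the positive, bounded, continuous version $Ce^{-U_f}$. It has the stated tail, and hence all moments. Since $|x|^{\alpha-1}$ is locally integrable, $U_f$ is $C^1$, with
$$\nabla U_f(x)=\alpha\int|x-y|^{\alpha-2}(x-y)f(y)\,dy,\qquad\int|x-y|^{\alpha-1}f(y)\,dy\le C(1+|x|).\tag{8}$$

*Step 2: symmetry.* We use moving planes in integral form, following the method of Chen et al. (2006). Let $f$ solve (2). Let $H_\lambda=\{x_1>\lambda\}$, let $x^\lambda$ be the reflection of $x$ in $\partial H_\lambda$, and put $w_\lambda(x)=f(x^\lambda)-f(x)$ on $H_\lambda$. Equation (2) gives
$$\log f(x^\lambda)-\log f(x)=\int_{H_\lambda}G_\lambda(x,y)w_\lambda(y)\,dy,\qquad G_\lambda(x,y)=|x^\lambda-y|^\alpha-|x-y|^\alpha.\tag{9}$$
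We have $|x^\lambda-y|^2=|x-y|^2+4(x_1-\lambda)(y_1-\lambda)$. Subadditivity of $r\mapsto r^{\alpha/2}$ then gives, for $x,y\in H_\lambda$,
$$0<G_\lambda(x,y)\le2^\alpha(x_1-\lambda)^{\alpha/2}(y_1-\lambda)^{\alpha/2}.$$
Write $w_\lambda^-$ for the negative part of $w_\lambda$, and put
$$I_\lambda=\int_{H_\lambda}(y_1-\lambda)^{\alpha/2}w_\lambda^-(y)\,dy,\qquad J_\lambda=2^\alpha\int_{H_\lambda\cap\{w_\lambda<0\}}(x_1-\lambda)^\alpha f(x)\,dx.$$
Both are finite. Where $w_\lambda<0$, the inequality $1-e^{-r}\le r$ and (9) give
$$w_\lambda^-(x)\le2^\alpha f(x)(x_1-\lambda)^{\alpha/2}I_\lambda.$$
Hence $I_\lambda\le J_\lambda I_\lambda$, and $w_\lambda\ge0$ whenever $J_\lambda<1$. This holds for all large $\lambda$.

Let $\lambda_0$ be the infimum of those $\lambda$ such that $w_{\lambda'}\ge0$ for all $\lambda'\ge\lambda$. It is finite, because $w_\lambda\ge0$ implies $\int_{H_\lambda}f\le1/2$. By continuity, $w_{\lambda_0}\ge0$. If $w_{\lambda_0}\not\equiv0$, then (9) makes it strictly positive throughout $H_{\lambda_0}$. Dominated convergence then gives $J_\lambda\to0$ as $\lambda\to\lambda_0$, contradicting the definition of $\lambda_0$.

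So $f$ is symmetric in $\partial H_{\lambda_0}$. The argument applies in every direction, and every plane of symmetry contains the mean of $f$. Thus $f$ is radial about its mean. The inequalities $w_\lambda\ge0$ for $\lambda\ge\lambda_0$ show that it is nonincreasing.

*Step 3: uniqueness for $p=1$.* We adapt a Jensen argument of Blanchet et al. (2008). Let $f$ and $h$ be solutions. Let $\Psi$ be the increasing $C^1$ map carrying $f$ to $h$. Then $\log\Psi'=\log f-\log h\circ\Psi$ is $f$-integrable. From $f'=-fU_f'$, (8) and antisymmetry,
$$f(z)=\int_z^\infty fU_f'=\alpha\iint_{x<z<y}(y-x)^{\alpha-1}f(x)f(y)\,dx\,dy.$$
Let $A(x,y)$ be the average of $\log\Psi'$ over $[x,y]$. By Fubini's theorem,
$$\int f\log f-\int h\log h=\int f\log\Psi'=\alpha\iint_{x<y}(y-x)^\alpha A(x,y)f(x)f(y)\,dx\,dy.$$
Jensen's inequality gives $\Psi(y)-\Psi(x)\ge(y-x)e^{A(x,y)}$. Therefore
$$\mathcal F(h)-\mathcal F(f)\ge\iint_{x<y}(y-x)^\alpha\big(e^{\alpha A}-1-\alpha A\big)f(x)f(y)\,dx\,dy\ge0.$$
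Exchanging $f$ and $h$ shows that equality holds. Hence $A\equiv0$, so $\Psi'\equiv1$ and $h$ is a translate of $f$.

*Step 4: convexity in logarithmic radii for $p\ge2$.* Let $\omega,\omega'$ be independent and uniform on the unit sphere, and put
$$K(u,v)=E|e^u\omega-e^v\omega'|^\alpha.$$
We claim that $K$ is convex on $\mathbb R^2$, even when $|x|^\alpha$ is not convex. Li et al. (2026) use convexity in these coordinates for the logarithmic kernel.

Define $Px=x_1+ix_2\in\mathbb C$. For a Haar distributed orthogonal matrix $O$, we have $E|POx|^\alpha=c|x|^\alpha$ with $c>0$. Rotation invariance gives
$$cK(u,v)=E|e^uP\omega-e^vP\omega'|^\alpha.$$
For real $u,v,u',v'$, consider
$$\zeta\mapsto E\big|e^{u+\zeta u'}P\omega-e^{v+\zeta v'}P\omega'\big|^\alpha,\qquad\zeta\in\mathbb C.$$
This function is continuous. It is subharmonic, being an average of positive powers of moduli of entire functions. It does not depend on $\operatorname{Im}\zeta$, because $P\omega$ and $P\omega'$ are independent and each is rotation invariant in $\mathbb C$. It is therefore convex in $\operatorname{Re}\zeta$, which proves the claim.

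*Step 5: uniqueness for $p\ge2$.* By Step 2, we may take two solutions $f,h$ radial about the origin. Let $\rho$ be the density of $\log|X|$ for $X\sim f$, so that $\rho(u)=c_pe^{pu}f(e^u\omega)$. Then
$$\mathcal F(f)=\int\rho\log\rho-p\int u\rho+\tfrac12\iint K\rho\rho-\log c_p.$$
Put $\Theta(u)=\int K(u,v)\rho(v)\,dv=U_f(e^u\omega)$. Equation (2) gives $\rho'=(p-\Theta')\rho$. The function $K$ is smooth off the diagonal, and (8) gives
$$\Theta'(u)=\int\partial_1K(u,v)\rho(v)\,dv,\qquad\int|\partial_1K(u,v)|\rho(v)\,dv\le Ce^u(1+e^u).$$
In particular, $\Theta'\in L^2(\rho)$.

Let $\Psi$ be the increasing $C^1$ map carrying $\rho$ to the corresponding density for $h$. Put $\psi(u)=\Psi(u)-u$. Both $f$ and $h$ are bounded with all moments, so $\psi\in L^2(\rho)$. Use the tangent inequality for the convex symmetric function $K$ at points $u\ne v$:
$$\begin{aligned}\mathcal F(h)-\mathcal F(f)&=-\int\rho\log\Psi'-p\int\psi\rho+\tfrac12\iint\{K(\Psi(u),\Psi(v))-K(u,v)\}\rho\rho\\&\ge-\int\rho\log\Psi'-\int\psi\,(p-\Theta')\rho\\&=\int(\Psi'-1-\log\Psi')\rho\ \ge\ 0.\end{aligned}$$
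The last equality is the integration by parts $-\int\psi\rho'=\int(\Psi'-1)\rho$. To justify it, note that $\psi\rho'$ and $\psi\rho$ are integrable. The boundary terms therefore vanish along suitable sequences tending to $\pm\infty$, and monotone convergence applies to $\Psi'\rho\ge0$.

Exchanging $f$ and $h$ again gives equality, so $\Psi'\equiv1$. Thus $h$ is a dilation of $f$. Both densities have logarithm asymptotic to $-|x|^\alpha$, so $h=f$.

*Step 6: entropy.* By Steps 1 to 5, the minimizers of $\mathcal F$ are exactly the translates of $f=f_{p,\alpha}$. Dilation by $\sigma$ changes $\mathcal F(f)$ by $-p\log\sigma+(\sigma^\alpha-1)\mu_{ff}/2$. Differentiating at $\sigma=1$ gives $\mu_{ff}=2p/\alpha$. If $\mu_{hh}\le\mu_{ff}$, then $\mathcal F(h)\ge\mathcal F(f)$ implies $-\int h\log h\le-\int f\log f$. Equality requires $h$ to be a minimizer. □

**Proof of Theorem 2.** Write $U=U_f$ and $\Delta_\theta h=h(\cdot-\theta)-h$. Then $S_R-S_L=\Delta_\theta U$. Since $U(x)\sim|x|^\alpha$, the function $U$ has no nonzero period. Hence $\mathcal E(F_L,F_R)>0$ for $\theta\ne0$, and Theorem 1 applies. Condition (1) becomes
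$$\Delta_\theta\log f=-\beta(\theta)\,\Delta_\theta U\quad\text{a.e.}\tag{10}$$
Under (c), $\log f+\sigma^{-\alpha}U$ is constant. So (10) holds for every $\theta$ with $\beta=\sigma^{-\alpha}$, which proves (a). Clearly (a) implies (b).

Assume (b). Shrink the open set so that $\theta\cdot\theta'>0$ for any two of its points. The difference operators commute, so (10) and the continuity of $U$ give
$$\{\beta(\theta)-\beta(\theta')\}\,\Delta_\theta\Delta_{\theta'}U\equiv0.$$
Suppose $\Delta_\theta\Delta_{\theta'}U\equiv0$. Then for all positive integers $n$,
$$U(n\theta\pm n\theta')=U(n\theta)+U(\pm n\theta')-U(0).$$
Dividing by $n^\alpha$ and letting $n\to\infty$ gives $|\theta+\theta'|=|\theta-\theta'|$, contrary to $\theta\cdot\theta'>0$. Therefore $\beta(\theta)$ equals a constant $\beta$ on the open set.

The function $\log f+\beta U$ is now a.e. invariant under each translation in that set. The set generates the group $\mathbb R^p$, so by Fubini's theorem the function is a.e. constant. Rescaling by $\sigma=\beta^{-1/\alpha}$ and applying Proposition 1 gives (c).

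Finally, $\mu_{ff}=2p\sigma^\alpha/\alpha$. In the notation of Lemma 1's proof, $\hat\mu=2\hat\sigma_-^2(\hat\tau)$, which converges to $\mu_{ff}$ in probability because $\hat\tau/T\to\gamma_1$. Apply Theorem 1 with $\hat\beta=2p/(\alpha\hat\mu)$. □

**Proof of Proposition 2.** By time reversal, we may assume $j=1$. In Lemma 1 we have $g=S_G-S_{F_0}$, where $G=\lambda F_1+(1-\lambda)F_2$ with $0<\lambda<1$. Suppose that $\hat\tau$ matches the oracle. Then Lemma 2 and (1) give, for some $c>0$,
$$S_G-S_{F_0}=c\,(S_{F_1}-S_{F_0})\quad\text{a.e.}$$
Put $x=m_G-m_{F_0}$ and $y=m_{F_1}-m_{F_0}$. Integrate against $F_0$, $G$ and $F_1$ in turn, using (3). This gives
$$\|x\|^2=c\|y\|^2,\qquad\langle x,y\rangle=\|y\|^2,\qquad\langle x,y\rangle=\|x\|^2,$$
where the first identity is used to simplify the other two. Hence $x=y$, so $m_{F_2}=m_{F_1}$. This contradicts $\mathcal E(F_1,F_2)>0$. □

## REFERENCES

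Anonymous (n.d.). Consistency part for Fréchet change point detection. Manuscript.

Blanchet, A., V. Calvez, and J. A. Carrillo (2008). Convergence of the mass-transport steepest descent scheme for the subcritical Patlak–Keller–Segel model. *SIAM Journal on Numerical Analysis 46*, 691–721.

Boniece, B. C., L. Horváth, and L. Trapani (2023). On changepoint detection in functional data using empirical energy distance. arXiv:2310.04853.

Calvez, V., J. A. Carrillo, and F. Hoffmann (2019). Uniqueness of stationary states for singular Keller–Segel type models. arXiv:1905.07788.

Carrillo, J. A., S. Hittmeir, B. Volzone, and Y. Yao (2019). Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. *Inventiones Mathematicae 218*, 889–977.

Celisse, A., G. Marot, M. Pierre-Jean, and G. Rigaill (2018). New efficient algorithms for multiple change-point detection with reproducing kernels. *Computational Statistics & Data Analysis 128*, 200–220.

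Chan, H. P. (2023). Minimizing change-point estimation error. arXiv:2302.00235.

Chen, W., C. Li, and B. Ou (2006). Classification of solutions for an integral equation. *Communications on Pure and Applied Mathematics 59*, 330–343.

Delgadino, M. G., X. Yan, and Y. Yao (2022). Uniqueness and nonuniqueness of steady states of aggregation-diffusion equations. *Communications on Pure and Applied Mathematics 75*, 3–59.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics 19*, 1471–1495.

Gneiting, T. and A. E. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association 102*, 359–378.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika 57*, 1–17.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *Journal of Statistical Planning and Inference 137*, 2870–2891.

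Jordan, A., F. Krüger, and S. Lerch (2019). Evaluating probabilistic forecasts with scoringRules. *Journal of Statistical Software 90*(12), 1–37.

Lanz, F. P. and E. Lenzmann (2025). Existence and uniqueness for the fractional Gelfand equation in $\mathbb R$. arXiv:2506.07577.

Li, H., T. Li, J. Wei, and W. Yang (2026). Uniqueness and symmetry breaking for singular $Q$-curvature equations in $\mathbb R^n$. arXiv:2610.11056.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association 109*, 334–345.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics 128*, 153–179.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society 44*, 522–536.
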